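# A Short Proof of the Invariance Principle for the Conditional Set-Indexed Empirical Process of Functional Ergodic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the invariance principle of Souddi, Madani and Bouzebda for the conditional set-indexed empirical process of functional ergodic data. Tightness follows from the inequality $e^u\le 1+u+u^2$, a union bound and the monotonicity of measures. No uniform central limit theorem or maximal inequality is quoted in this proof. The published statement needs a correction: according to how its side conditions are read, it is either empty or false. We prove it for every entropy exponent $\gamma<1$, assuming either that the bias is negligible or that the brackets are valid near the conditioning point. Counterexamples show that these restrictions cannot be dropped.

*AMS Subject Classification:* 60F17, 60G42, 62G20.

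*Key words and phrases:* Conditional distribution, empirical process, ergodic functional data, entropy with inclusion, martingale, small ball probability.

## 1. Introduction

For independent observations, Dudley [4] proved that the empirical process indexed by a class of sets has a Gaussian limit when the entropy with inclusion satisfies an integrability condition. Ossiander [15] extended this to classes of functions. Conditional empirical processes were studied by Stute [19] and, for classes of sets and strongly mixing data, by Polonik and Yao [16]. For covariates in a semi-metric space, Laïb and Louani [10] replaced mixing by ergodic assumptions suited to martingale methods. In their framework, Souddi, Madani and Bouzebda [18, Theorem 3] stated an invariance principle for the conditional set-indexed process. A version with data missing at random appears in [2].

The main difficulty is tightness. In [18] it is referred to the uniform central limit theorem of Bae, Jun and Levental [1], which concerns uniform entropy and not the entropy with inclusion assumed in the statement. The closest general result under bracketing is Nishiyama's martingale version of Ossiander's theorem [13], which rests on chaining with adaptive truncation. Earlier martingale results are in [11], and the preprint [14] proposes a criterion without entropy integrals, on which see Example 1.

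Our aim is a proof that needs none of this theory. The numerator of the estimator and its compensator are both positive measures, and the compensator also bounds the conditional variance. Thus one random measure controls both the links of the chain and the remainder at its end. There is no truncation, stopping time, blocking, symmetrization or construction of nested partitions. We quote only the scalar martingale central limit theorem and basic facts on weak convergence in $\ell^\infty$.

The ingredients are classical. Chaining to a finite depth and finishing by monotonicity is Dudley's idea [4]. Lemma 2 is a standard form of Freedman's inequality [8]. The integration by parts in Lemma 1 comes from [7, 10]. Our contribution is their combination into a short complete proof, together with the corrected statement.

Section 2 defines the process and compares our assumptions with those of [18]. Section 3 states the results, and Section 4 comments on their scope. The proofs are in Section 5 and the counterexamples in Section 6.

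## 2. The Set Indexed Conditional Empirical Process

Let $(X_i,Y_i)_{i\ge1}$ be a stationary ergodic sequence in $\mathcal E\times\mathbb R^d$, where $\mathcal E$ carries a semi-metric $d_{\mathcal E}$. Let $\mathbb G(\cdot\mid u)$ be the conditional law of $Y_1$ given $X_1=u$. Fix $x\in\mathcal E$ and a class $\mathcal C$ of Borel sets. For a kernel $K$, a bandwidth $h=h_n$ and the small ball function $\phi$ of (H1) below, write
$$P=\mathbb G(\cdot\mid x),\qquad N=n\phi(h),\qquad D_i=d_{\mathcal E}(x,X_i),\qquad \Delta_i=K(D_i/h).$$

Let $\mathcal F_i=\sigma((X_j,Y_j):j\le i)$, $\mathfrak G_{i-1}=\mathcal F_{i-1}\vee\sigma(X_i)$ and $\mathbb E_{i-1}=\mathbb E(\cdot\mid\mathcal F_{i-1})$. We fix a regular conditional law of $(D_i,Y_i)$ given $\mathcal F_{i-1}$, so that
$$\widehat F_n(A)=\frac1N\sum_{i=1}^n\Delta_i\mathbb 1_A(Y_i),\qquad \overline F_n(A)=\frac1N\sum_{i=1}^n\mathbb E_{i-1}[\Delta_i\mathbb 1_A(Y_i)]$$
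are both random measures. Their total masses are denoted by $\widehat f_n$ and $\overline f_n$. With the convention $0/0=0$, the estimator, its centring and the conditional empirical process are
$$\mathbb G_n=\widehat F_n/\widehat f_n,\qquad \overline{\mathbb G}_n=\overline F_n/\overline f_n,\qquad \tilde\nu_n=\sqrt N\,(\mathbb G_n-\overline{\mathbb G}_n).$$
The centring $\overline{\mathbb G}_n$ is the quantity written $\mathbb E(\mathbb G_n)$ in [18]; see the decomposition and definitions after Theorem 1 there.

Put $Z_n=\sqrt N(\widehat F_n-\overline F_n)$. When $\widehat f_n,\overline f_n>0$,
$$\tilde\nu_n(C)=\frac{Z_n(C)-\overline{\mathbb G}_n(C)\,Z_n(\mathbb R^d)}{\widehat f_n}.\tag{1}$$

### 2.1. Assumptions and notation

Fix a neighbourhood $\mathcal V$ of $x$. Let $\mathcal N(\varepsilon)$ be the least size of a subfamily of $\mathcal C$ that contains, for each $C\in\mathcal C$, sets $C'\subset C\subset C''$ with $P(C''\setminus C')<\varepsilon$. Define $\mathcal N^*(\varepsilon)$ in the same way, requiring $\mathbb G(C''\setminus C'\mid u)<\varepsilon$ for all $u\in\mathcal V$.

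Condition $(R_\gamma)$ of [16, 18] says that $\log\mathcal N(\varepsilon)$ is $O(\varepsilon^{-\gamma})$ if $\gamma>0$, and $O(\log(1/\varepsilon))$ if $\gamma=0$. For $0\le\gamma<1$ it implies
$$\int_0^1\sqrt{\log\mathcal N(\varepsilon^2)}\,d\varepsilon<\infty.\tag{2}$$

We keep the numbering of [18], whose condition (H4) is not needed. Write $F_i(u)=\mathbb P(D_i\le u\mid\mathcal F_{i-1})$.

**(H1)** There are a positive function $\phi$ with $\phi(0+)=0$ and a constant $f_1(x)>0$ such that:

- (i) $\mathbb P(D_1\le u)=\phi(u)f_1(x)+o(\phi(u))$ as $u\to0$.
- (ii) $F_i(u)=\phi(u)f_{i,1}(x)+g_{i,x}(u)$, where $n^{-1}\sum_{i\le n}g_{i,x}^j(sh)=o_{a.s.}(\phi^j(sh))$ for $j=1,2$ and $0<s\le1$.
- (iii) Almost surely, $n^{-1}\sum_{i\le n}f_{i,1}(x)\to f_1(x)$ and $n^{-1}\sum_{i\le n}f_{i,1}^2(x)=O(1)$.
- (iv) $\phi(sr)/\phi(r)\to\tau_0(s)$ as $r\downarrow0$, for $0<s\le1$, with $\tau_0$ nondecreasing.

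**(H2)** There are $\beta,\eta_1>0$ with $|\mathbb G(C\mid u)-P(C)|\le\eta_1d_{\mathcal E}(u,x)^\beta$ for all $C\in\mathcal C$ and $u\in\mathcal V$.

**(H3)** For $C,D\in\mathcal C$:

- (i) $\mathbb P(Y_i\in C\mid\mathfrak G_{i-1})=\mathbb G(C\mid X_i)$.
- (ii) The conditional covariance of $\mathbb 1_C(Y_i)$ and $\mathbb 1_D(Y_i)$ given $\mathfrak G_{i-1}$ is $W_2(C,D;X_i)$, where
$$W_2(C,D;u)=\mathbb G(C\cap D\mid u)-\mathbb G(C\mid u)\mathbb G(D\mid u)$$
is continuous at $u=x$.

**(H5)** The kernel $K\ge0$ vanishes outside $[0,1]$ and is absolutely continuous on $[0,1]$. Moreover $\mathfrak C_1>0$, where
$$\mathfrak C_j=K^j(1)-\int_0^1(K^j)'(s)\tau_0(s)\,ds.$$

**(H6)** One of the following holds:

- (a) Condition (2) holds and $Nh^{2\beta}\to0$.
- (b) Condition (2) holds with $\mathcal N^*$ in place of $\mathcal N$.

**(H7)** $h\to0$ and $N\to\infty$.

Rescaling $K$ changes neither $\tilde\nu_n$ nor $\mathfrak C_2/\mathfrak C_1^2$, so we assume $K\le1$. We also take $n$ so large that the closed ball $B(x,h)$ lies in $\mathcal V$.

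### 2.2. Comments on the assumptions

Apart from (H6), these are the conditions of [18], some in weaker form. Condition (H1)(ii) is understood as in [10]. The function $W_2$ is written without set arguments in [18]. It supplies the entries of the limiting covariance matrix there, so it has to be read as a conditional covariance. If (H2) and (H3)(i) hold for all Borel sets, then (H3)(ii) is automatic.

Condition (H6) is the correction. Theorem 3 of [18] allows every $\gamma\ge0$ and requires $N\le\Lambda_\gamma^2$ for $0<\sigma\le1$, where
$$\Lambda_0^2=\sigma^2\log(1/\sigma^2),\qquad \Lambda_\gamma=\max\{\sigma^{1-\gamma},\,n\phi(h)^\kappa\}\quad(\gamma>0),\qquad \kappa=\frac{3\gamma-1}{6\gamma+2}<\frac12.$$
If $\gamma=0$, or if $n\phi(h)^\kappa$ means $N^\kappa$, this requirement contradicts $N\to\infty$. If the exponent applies to $\phi(h)$ alone, it holds automatically. For fixed $\sigma<1$, the other side conditions hold for large $n$ once $N/\log n\to\infty$.

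The printed statement is therefore either empty, or it restricts neither $\gamma$ nor the bias. In the second case it is false, for two separate reasons.

- For $\gamma=1$ the Gaussian process may have no bounded version (Example 1).
- If the brackets are controlled only at $x$, convergence may fail when $Nh^{2\beta}=1$. This happens for independent data with polynomial covering numbers (Example 2), and for a class of intervals (Example 3).

The bandwidth condition in (a) is the one used in Corollary 3.1 of [18]. Alternative (b) puts no further restriction on the bandwidth. It holds, for instance, for rectangles or planar convex sets when the laws $\mathbb G(\cdot\mid u)$, $u\in\mathcal V$, have uniformly bounded densities on a common bounded set.

## 3. Main Results

Let $Z$ be a centred Gaussian process on $\mathcal C\cup\{\mathbb R^d\}$ with covariance $\mathfrak C_2f_1(x)P(C\cap D)$, and set
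$$\tilde\nu(C)=\frac{Z(C)-P(C)Z(\mathbb R^d)}{\mathfrak C_1f_1(x)}.$$
This process has the covariance given in [18], namely
$$\mathbb E[\tilde\nu(C)\tilde\nu(D)]=\frac{\mathfrak C_2}{\mathfrak C_1^2f_1(x)}\,W_2(C,D;x).\tag{3}$$

We use two lemmas.

**Lemma 1.** *Under (H1), (H5) and (H7), almost surely,*
$$\frac1N\sum_{i=1}^n\mathbb E_{i-1}\Delta_i^j\to\mathfrak C_jf_1(x)\quad(j=1,2),\qquad \frac1N\sum_{i=1}^n(\mathbb E_{i-1}\Delta_i)^2\to0.$$

**Lemma 2.** *For every Borel set $A$, every $0<\lambda\le\sqrt N$ and every $H>0$,*
$$\mathbb P\big(|Z_n(A)|>\lambda\overline F_n(A)+H/\lambda\big)\le2e^{-H}.$$

**Theorem 1 (Asymptotic normality).** *Assume (H1)–(H3), (H5) and (H7). Then $\widehat f_n\to\mathfrak C_1f_1(x)$ in probability, and the finite-dimensional laws of $Z_n$ and $\tilde\nu_n$ converge to those of $Z$ and $\tilde\nu$.*

The main result is the corrected form of [18, Theorem 3].

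**Theorem 2 (Invariance principle).** *Assume (H1)–(H3) and (H5)–(H7). Then $\tilde\nu_n$ converges in law in $\ell^\infty(\mathcal C)$ to a centred Gaussian process with covariance (3). The paths of the limit are bounded and uniformly continuous for $\|\mathbb 1_C-\mathbb 1_D\|_2=P(C\triangle D)^{1/2}$.*

**Remark 1.** The proof shows that $\sup_{C\in\mathcal C}|\overline{\mathbb G}_n(C)-P(C)|\le\eta_1h^\beta$ when $\overline f_n>0$. Under (H6)(a), the process $\sqrt N(\mathbb G_n-P)$ therefore has the same limit.

The abstract and proof of [18] also mention Vapnik–Chervonenkis classes and uniform entropy. The following complement covers such classes, under the usual measurability conditions, and every other class for which the independent case is valid. It plays no part in the proof of Theorem 2.

**Proposition 1.** *Assume (H1), (H5), (H7) and $Nh^{2\beta}\to0$. Suppose that (H2) and (H3)(i) hold for all Borel sets. Then the conclusion of Theorem 2 holds for every $P$-Donsker class $\mathcal C$.*

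## 4. Concluding Remarks

The ergodic assumptions enter Theorem 2 only through the scalar limits of Lemma 1. Tightness comes from the finite-sample bound (8) below, whose two terms account for the two restrictions in (H6)(a). The first is the tail of the entropy integral. The second, of order $\sqrt N h^\beta$, is the cost of using brackets chosen at $x$ at nearby points. The examples show that $\gamma<1$ cannot be relaxed to $\gamma\le1$, and that $Nh^{2\beta}\to0$ cannot be relaxed to $Nh^{2\beta}=O(1)$.

## 5. Appendix

Besides Slutsky's lemma and the continuous mapping theorem, the proofs of Theorems 1 and 2 use two textbook facts.

**(F1)** [9, Corollary 3.1]. Let $\xi_{ni}$, $i\le n$, be martingale differences for $(\mathcal F_i)$, bounded by constants $c_n\to0$. If $\sum_i\mathbb E_{i-1}\xi_{ni}^2$ tends in probability to a constant $v$, then $\sum_i\xi_{ni}$ converges in law to the centred normal law of variance $v$.

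**(F2)** [20, Theorem 18.14 and Lemma 18.15]. Let $T_n$ be processes with bounded paths whose finite-dimensional laws converge to those of a centred Gaussian process $T$. Suppose that for each $a>0$ the index set has a finite partition such that
$$\limsup_n\mathbb P^*\big(\text{the oscillation of $T_n$ on some cell exceeds }a\big)<a.$$
Then $T_n$ converges in law in $\ell^\infty$ to a tight version of $T$, whose paths are bounded and uniformly continuous for $(\mathbb E|T(s)-T(t)|^2)^{1/2}$.

**Proof of Lemma 1.** Put $Q_n(s)=N^{-1}\sum_iF_i(sh)$. By (H1), almost surely $Q_n(s)\to\tau_0(s)f_1(x)$ for all rational $s\in(0,1]$. By monotonicity, this extends to the continuity points of $\tau_0$. For $v\ge0$,
$$K^j(v)=K^j(1)\mathbb 1_{\{v\le1\}}-\int_0^1(K^j)'(s)\mathbb 1_{\{v\le s\}}\,ds.$$
Since $0\le Q_n(s)\le Q_n(1)$, dominated convergence gives
$$\frac1N\sum_i\mathbb E_{i-1}\Delta_i^j=K^j(1)Q_n(1)-\int_0^1(K^j)'(s)Q_n(s)\,ds\to\mathfrak C_jf_1(x).$$
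Finally, $(\mathbb E_{i-1}\Delta_i)^2\le F_i(h)^2\le2\phi^2(h)f_{i,1}^2(x)+2g_{i,x}^2(h)$. The last expression in the lemma is therefore $O(\phi(h))$ almost surely. $\square$

**Proof of Lemma 2.** Let $U_i=\pm\lambda N^{-1/2}\Delta_i\mathbb 1_A(Y_i)$, with a fixed sign. As $|U_i|\le1$,
$$\mathbb E_{i-1}e^{U_i}\le1+\mathbb E_{i-1}(U_i+U_i^2)\le\exp\mathbb E_{i-1}(U_i+U_i^2).$$
Also $\sum_i\mathbb E_{i-1}U_i^2\le\lambda^2\overline F_n(A)$, because $\Delta_i^2\le\Delta_i$. Successive conditioning yields
$$\mathbb E\exp\big(\pm\lambda Z_n(A)-\lambda^2\overline F_n(A)\big)\le1.$$
Apply Markov's inequality for each sign. $\square$

**Proof of Theorem 1.** Let $C,D\in\mathcal C\cup\{\mathbb R^d\}$. Conditioning first on $\mathfrak G_{i-1}$ and using (H3), we get
$$\mathbb E_{i-1}[\Delta_i^j\mathbb 1_A(Y_i)]=\mathbb E_{i-1}[\Delta_i^j\,\mathbb G(A\mid X_i)]\qquad\text{for }A=C,\ C\cap D,\ C\setminus D.\tag{4}$$
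Only $X_i\in B(x,h)$ contributes to the right side. Hence, by (H2), for each $C$,
$$|\overline{\mathbb G}_n(C)-P(C)|\le\eta_1h^\beta\quad\text{almost surely on }\{\overline f_n>0\}.\tag{5}$$

The variable $Z_n(C)$ is the sum of the martingale differences
$$\xi_{ni}(C)=N^{-1/2}\big(\Delta_i\mathbb 1_C(Y_i)-\mathbb E_{i-1}[\Delta_i\mathbb 1_C(Y_i)]\big),$$
which are bounded by $N^{-1/2}$. The function $\mathbb G(C\cap D\mid\cdot)$ is continuous at $x$, by (H2) and (H3)(ii). So (4) and Lemma 1 give, almost surely,
$$\sum_i\mathbb E_{i-1}[\xi_{ni}(C)\xi_{ni}(D)]=\frac1N\sum_i\mathbb E_{i-1}[\Delta_i^2\,\mathbb G(C\cap D\mid X_i)]+o(1)\to\mathfrak C_2f_1(x)P(C\cap D).$$
Applying (F1) to linear combinations proves the claim for $Z_n$. In particular,
$$\widehat f_n=\overline f_n+N^{-1/2}Z_n(\mathbb R^d)\to\mathfrak C_1f_1(x)$$
in probability. The claim for $\tilde\nu_n$ follows from (1) and (5). $\square$

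**Proof of Theorem 2.** In case (a), put $\rho=2\eta_1h^\beta$. In case (b), put $\rho=0$ and read $\mathcal N^*$ for $\mathcal N$. In both cases $\sqrt N\rho\to0$.

*The brackets.* For each $k\ge1$, take a family realizing $\mathcal N(2^{-k})$, and choose in it a bracket $C_k\subset C\subset C^k$ for each $C\in\mathcal C$. By (H2) in case (a), and by definition in case (b), $\mathbb G(C^k\setminus C_k\mid u)\le2^{-k}+\rho$ on $B(x,h)$. Let $\mathcal D_k$ consist of the sets
$$C^k\setminus C_k,\qquad C_{k+1}\setminus C_k,\qquad C_k\setminus C_{k+1}\qquad(C\in\mathcal C).$$
There are at most $3\mathcal N(2^{-k-1})^2$ of them. Each lies in $C^k\setminus C_k$ or in $C^{k+1}\setminus C_{k+1}$. By (4), almost surely,
$$\overline F_n(A)\le(2^{-k}+\rho)\overline f_n\qquad(A\in\mathcal D_k,\ k\ge1).\tag{6}$$

*The union bound.* Set
$$H_k=k+\log\big(3\mathcal N(2^{-k-1})^2\big),\qquad t_k=\sqrt{2^{-k}H_k},\qquad\lambda_k=\sqrt{2^kH_k}.$$
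Then $H_k/\lambda_k=2^{-k}\lambda_k=t_k$, and $\sum_kt_k<\infty$ by (2). Since $H_k$ increases, $\lambda_{k+1}\ge\sqrt2\,\lambda_k$.

Fix $q\ge1$, take $n$ so large that $\lambda_q\le\sqrt N$, and let $m$ be the last index with $\lambda_m\le\sqrt N$. Then
$$\sum_{k\le m}\lambda_k\le4\sqrt N,\qquad \sqrt N\,2^{-m}\le\lambda_{m+1}2^{-m}=2t_{m+1}.$$
By Lemma 2 and (6), outside an event of probability at most $\sum_{k\ge q}2e^{-k}\le4e^{-q}$,
$$|Z_n(A)|\le b_k:=(1+\overline f_n)(t_k+\lambda_k\rho)\qquad(A\in\mathcal D_k,\ q\le k\le m).\tag{7}$$

*The chain.* Suppose that (6) and (7) hold, and let $C\in\mathcal C$. For $q\le k<m$, additivity gives $|Z_n(C_{k+1})-Z_n(C_k)|\le2b_k$. The remainder $C\setminus C_m$ lies in $B=C^m\setminus C_m$. Since $\widehat F_n$ and $\overline F_n$ are positive measures,
$$\begin{aligned}|Z_n(C)-Z_n(C_m)|&\le\sqrt N\max\{\widehat F_n(B),\overline F_n(B)\}\\&\le|Z_n(B)|+\sqrt N\,\overline F_n(B)\le b_m+(2t_{m+1}+\sqrt N\rho)\overline f_n.\end{aligned}$$
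Adding these bounds, we find that on an event of probability at least $1-4e^{-q}$,
$$\sup_{C\in\mathcal C}|Z_n(C)-Z_n(C_q)|\le(1+\overline f_n)\Big(2\sum_{k\ge q}t_k+9\sqrt N\rho\Big).\tag{8}$$

*Conclusion.* Partition $\mathcal C$ according to the finitely many values of $C_q$, and give $\mathbb R^d$ a cell of its own. Let $n\to\infty$ and then $q\to\infty$ in (8). By Lemma 1, Theorem 1 and (F2), $Z_n$ converges in law in $\ell^\infty(\mathcal C\cup\{\mathbb R^d\})$ to a version of $Z$ with bounded, uniformly $\|\cdot\|_2$-continuous paths.

Inequality (5) holds simultaneously for the countably many sets $C_k$ and $C^k$. By monotonicity, on letting $k\to\infty$, it holds simultaneously for all $C\in\mathcal C$. Now (1) and Slutsky's lemma give the convergence of $\tilde\nu_n$ to $\tilde\nu$. The path properties pass from $Z$ to $\tilde\nu$ because $|P(C)-P(D)|\le P(C\triangle D)$. $\square$

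**Proof of Proposition 1.** We reduce to an independent sample, as is customary for local empirical processes of independent data [6]. Here the reduction uses maximal coupling and Doob's optional skipping [3].

Theorem 1 gives the finite-dimensional laws. Inequality (5) holds simultaneously on a countable generating algebra, hence on all Borel sets. It therefore suffices to check the partition condition of (F2) for $N^{-1/2}\sum_i\Delta_i(\delta_{Y_i}-P)$.

For a signed measure $\mu$, put
$$\|\mu\|_\varepsilon=\sup\{|\mu(C)-\mu(D)|:C,D\in\mathcal C,\ P(C\triangle D)<\varepsilon\}.$$
On $((\mathbb R^d)^r,P^r)$, let $\Psi_{r,\varepsilon}$ be the measurable cover of $\max_{l\le r}\|\sum_{j\le l}(\delta_{y_j}-P)\|_\varepsilon$. A Donsker class of sets is totally bounded for $P(C\triangle D)$ and satisfies
$$\lim_{\varepsilon\downarrow0}\limsup_{r\to\infty}r^{-1/2}\,\mathbb E\Psi_{r,\varepsilon}=0.\tag{9}$$
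Without the maximum, this is the mean form of asymptotic equicontinuity [21, Corollary 2.3.12]. The maximum costs a constant factor, by symmetrization and Lévy's inequality [21, Lemma 2.3.6 and Proposition A.1.2].

Let $p(u,y)$ be a jointly measurable density of $P\wedge\mathbb G(\cdot\mid u)$ with respect to $\mathbb G(\cdot\mid u)$. Using independent auxiliary randomness, set $Y_i'=Y_i$ with probability $p(X_i,Y_i)$. Otherwise draw $Y_i'$ from the normalization of $P-P\wedge\mathbb G(\cdot\mid X_i)$.

Let $\mathcal H_{i-1}$ be generated by $\mathfrak G_{i-1}$ and the auxiliary variables of the earlier steps. Given $\mathcal H_{i-1}$, the variable $Y_i'$ has law $P$, and on $\{D_i\le h\}$ it differs from $Y_i$ with probability at most $\eta_1h^\beta$. Replacing $Y_i$ by $Y_i'$ changes the process uniformly by at most $N^{-1/2}\sum_i\Delta_i\mathbb 1_{\{Y_i'\ne Y_i\}}$. By (H1)(i), the mean of this bound is $O(\sqrt Nh^\beta)=o(1)$.

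Expand the weights in binary, $\Delta_i=\sum_{k\ge1}2^{-k}e_{ik}$ with $e_{ik}\in\{0,1\}$, and put $e_{ik}=1$ for $i>n$. For each $k$, the successive $Y_i'$ with $e_{ik}=1$ are independent with law $P$. Indeed, the event that $i$ is the $j$th selected index, and the earlier selected values, are determined by $\mathcal H_{i-1}$, which is independent of $Y_i'$.

Suppose that at most $r$ indices $i\le n$ have $D_i\le h$. Then $\|\sum_{i\le n}\Delta_i(\delta_{Y_i'}-P)\|_\varepsilon$ is at most a combination, with weights $2^{-k}$, of variables distributed as $\Psi_{r,\varepsilon}$. Markov's inequality gives
$$\mathbb P^*\Big(\Big\|\sum_{i\le n}\Delta_i(\delta_{Y_i'}-P)\Big\|_\varepsilon>a\sqrt N\Big)\le\frac{n\,\mathbb P(D_1\le h)}r+\frac{\mathbb E\Psi_{r,\varepsilon}}{a\sqrt N}.$$
Take $r=\lceil LN\rceil$, and let $n\to\infty$, $\varepsilon\to0$ and $L\to\infty$ in this order. The right side tends to zero by (9), and total boundedness supplies the partition. $\square$

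## 6. Examples

Throughout, $K(s)=1-s$ on $[0,1]$, $h=n^{-1/3}$, and $P$ has a smooth density supported in $[0,1]$. The responses are bounded, and $D_i$ is uniform on $(0,1)$ and independent of $\mathcal F_{i-1}$. Thus (H1) holds with $\phi(u)=u$, $f_1=f_{i,1}=1$ and $g_{i,x}=0$ near zero. We have $\beta=1$, $Nh^{2\beta}=1$, and $\widehat f_n,\overline f_n\to1/2$. Each example satisfies (H1)–(H7) of [18] at $x$. Limits of random quantities are in probability.

**Example 1** (failure for $\gamma=1$, after Durst and Dudley [5]). Let the pairs be independent, with $X_i$ uniform on $\mathcal E=[0,1]$ and $Y_i$ of law $P$ independent of $X_i$. Take $x=0$. Split $[0,1)$ into intervals $I_j$ with $p_j=P(I_j)$ proportional to $(j\log(j+1))^{-2}$. Let $\mathcal C$ consist of their finite unions and the complements of these in $[0,1)$.

The $2^{J+1}$ sets generated by $I_1,\dots,I_J$ give brackets of mass at most $\sum_{j>J}p_j=o(1/J)$. So $\log\mathcal N(\varepsilon)=o(1/\varepsilon)$, and $(R_1)$ holds.

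A Gaussian process with covariance (3) is almost surely additive on this countable class. Up to a positive constant, its values on the $I_j$ have the joint law of
$$\sqrt{p_j}\,\zeta_j-p_j\sum_l\sqrt{p_l}\,\zeta_l,$$
with independent standard normal $\zeta_j$. Since $\sum_j\sqrt{p_j}=\infty$, the absolute values have infinite sum almost surely. The process is therefore unbounded on $\mathcal C$, and the conclusion fails for every bandwidth. The example also shows that (2) cannot be replaced by the weaker entropy condition proposed in [14, Theorem 1.10].

**Example 2** (failure for independent data when $Nh^{2\beta}=1$). Keep independent pairs and the same $X_i$ and $x$. Let $\mathbb G(\cdot\mid u)=(1-u)P+uQ$, where $Q$ has a smooth density supported in $[2,3]$. Let $\mathcal C$ consist of the sets $[0,t)\cup A$, with $0\le t\le1$ and $A\subset[2,3]$ Borel. Then $\mathcal N(\varepsilon)=O(1/\varepsilon)$.

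The asserted limit vanishes on all subsets of $[2,3]$, since they are at distance zero from $\emptyset$. However,
$$\sqrt N\,\overline F_n([2,3])=\sqrt N\,h\int_0^1(1-s)s\,ds=\frac16,$$
and $Z_n([2,3])$ has variance at most $h/6$. The finite set $A_n=\{Y_1,\dots,Y_n\}\cap[2,3]$ has $\overline F_n(A_n)=0$, so
$$\tilde\nu_n(A_n)=\sqrt N\,\widehat F_n([2,3])/\widehat f_n\to1/3.$$
The same happens if one centres by the ordinary expectation, which also vanishes on finite sets.

**Example 3** (failure for intervals when $Nh^{2\beta}=1$). We adapt the bisection construction of online learning [12, 17] to a stationary sequence. Let $\omega_i=(R_i,B_i,V_i)$, $i\in\mathbb Z$, be independent and identically distributed. Here $R_i$ is uniform on $(0,1)$, $B_i$ is Bernoulli with parameter $R_i$ given $R_i$, and $V_i$ has law $P$ and is independent of both.

For $k\ge0$, let $s=s(i,k)$ be the last $j<i$ with $R_j\le9^{-k}$. Using binary notation, put
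$$m_{i,k}=3-2^{-k}+2^{-k-1}(0.B_{s+1}\cdots B_{i-1}1)_2.$$
Let $m_i=m_{i,k}$ when $2^{-k-1}<R_i\le2^{-k}$. Set $X_i=(R_i,m_i,(\omega_j)_{j<i})$. Set $Y_i=m_i$ if $B_i=1$, and $Y_i=V_i$ otherwise. This sequence is a factor of $(\omega_i)$, so it is stationary and ergodic.

The distance between $(r,m,w)$ and $(r',m',w')$ is the total mass of $|r\delta_m-r'\delta_{m'}|$, and $x$ is a point with $r=0$. Then $D_i=R_i$. Conditions (H2) and (H3) hold for all Borel sets, with $\eta_1=2$ and
$$\mathbb G(\cdot\mid(r,m,w))=(1-r)P+r\delta_m.$$
Take $\mathcal C=\{[2,t]:2\le t\le3\}$. Here $\mathcal N(\varepsilon)=2$, and the asserted limit is zero.

Let $n=8^k$, so that $h=2^{-k}$. With probability at least $1-(8/9)^k$, the index $s(i,k)$ has the same value $s$ for all $1\le i\le n$. On this event choose
$$t=3-2^{-k}+2^{-k-1}(0.B_{s+1}\cdots B_n)_2.$$
Then $m_{i,k}\le t$ exactly when $B_i=1$, and $m_{i,l}>t$ for $l>k$. For $i\ge2$, all the $m_{i,l}$ are $\mathcal F_{i-1}$-measurable. Since $\int_{1/2}^1(1-v)v\,dv=1/12$ and $nh^2=\sqrt N$,
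$$\sqrt N\,\widehat F_n([2,t])=\frac1{\sqrt N}\sum_{i\le n}\Delta_iB_i\mathbb 1_{\{R_i>h/2\}}\to\frac1{12},$$
$$\sqrt N\,\overline F_n([2,t])=\frac1{12n}\sum_{i\le n}B_i+o(1)\to\frac1{24}.$$
The first limit holds because the middle expression has mean $1/12$ and variance at most $h$. Hence $\tilde\nu_n([2,t])\to1/12$ along $n=8^k$, and the conclusion fails for this Vapnik–Chervonenkis class.
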